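\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\la{\lambda}
\newcommand\norm[1]{\|#1\|}
\newcommand\ip[2]{\langle #1,\,#2\rangle}
\newcommand\R{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the strong convergence of the inertial Levenberg-Marquardt
method: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Leit\~ao, Lorenz, Rabelo and Winkler
on the strong convergence of the inertial Levenberg-Marquardt method for
nonlinear ill-posed equations. The usual argument, which passes through an
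iterate of minimal residual, is replaced by one telescoping sum comparing
the sequence of iterates with a shift of itself. The inertial parameters
no longer have to be monotone. Stability and semi-convergence for noisy
data are also derived, and two examples clarify the statements.
\end{abstract}

\section{Introduction} \label{sec:intro}

Let $F: X \to Y$ be a nonlinear operator between Hilbert spaces, which we
take to be real (otherwise use the real part of the inner product).
We are concerned with the ill-posed equation
\begin{equation} \label{eq:ip}
F(x) \ = \ y ,
\end{equation}
whose right-hand side may be known only through a measurement $y^\delta$
with $\norm{y^\delta - y} \le \delta$. The central step in showing that an
iteration regularizes \eqref{eq:ip} is to prove that it converges in norm
when $\delta = 0$. This step is the subject of the present article.

\subsection{State of the art}

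\paragraph{The Levenberg-Marquardt method and its inertial version}
The Levenberg-Marquardt (LM) method applies Tikhonov regularization to
successive linearizations of \eqref{eq:ip}; see \cite{Han97,KNS08}.
Leit\~ao, Lorenz, Rabelo and Winkler \cite{LLRW24} introduced the inertial
LM method (inLM), in which each step starts from an extrapolated point
$w_k = x_k + \alpha_k (x_k - x_{k-1})$. Their main result
\cite[Theorem~2.9]{LLRW24} is strong convergence for exact data under the
tangential cone condition.

Their proof has two parts. First, a second order recursion for the errors,
in the manner of Alvarez and Attouch \cite{AA01}, shows that the residuals
are square summable. Then each iterate is compared with a later one of
minimal residual. The inertial terms in this comparison are handled by
assuming that $(\alpha_k)$ is non-increasing.

\paragraph{The minimal residual argument}
The use of an iterate of minimal residual goes back to the analysis of the
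Landweber iteration by Hanke, Neubauer and Scherzer \cite{HNS95}, and is
the standard route to strong convergence in this field \cite{KNS08}. It
tolerates summable perturbations of the iterates. The shortest version we
know that allows for them is due to Gao, Lu and Tian
\cite[Lemmas~3.5, 3.6 and Theorem~3.7]{GLT26}, who treat an accelerated
Landweber method. Once the residuals are known to be square summable, it
has four steps:
(i)~show that the distance of the iterates to a solution has a limit;
(ii)~given $m<n$, select $l \in [m,n]$ with minimal residual;
(iii)~derive a cross estimate involving the current iterate, the $l$-th
iterate and the solution;
(iv)~estimate the segments $[m,l]$ and $[l,n]$ separately.

\subsection{Contribution}

We prove \cite[Theorem~2.9]{LLRW24} without the second order recursion,
without monotonicity of $(\alpha_k)$, and without steps (i)--(iv). The
idea is to advance two iterates at the same time. The tangential cone
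condition, applied to the two points $w_m$ and $w_n$, gives
\[
\norm{w_n - w_m}^2 - \norm{w_{n+1} - w_{m+1}}^2 \ \le \ 4(\mu_m + \mu_n)
\]
with a summable sequence $(\mu_k)$. Since the steps tend to zero, so does
$\norm{w_{n+j} - w_{m+j}}$ as $j \to \infty$. Hence $\norm{w_n - w_m}^2$ is
bounded by a tail of a convergent series.

Following two iterates at a fixed lag is a classical device for
nonexpansive maps. Baillon, Bruck and Reich \cite{BBR78} used it for odd,
asymptotically regular maps, and it underlies the almost nonexpansive
sequences of Djafari Rouhani \cite{DR90}. The inequality above points in
the direction opposite to nonexpansiveness, as it limits how fast two
iterates can approach each other. We have not seen the device used with
the tangential cone condition.

The other ingredients are known, and we reprove them so that the article is
self-contained. The estimates for a single LM step follow
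\cite{Han97,LLRW24}. We regard inertia as a summable perturbation, a point
of view familiar from \cite{Com01,GH23,GLT26}. The passage from exact to
noisy data follows \cite{HNS95,LLRW24}.

\subsection{Outline}

Sections~\ref{ssec:descr} and~\ref{ssec:conv} contain the complete proof of
the convergence theorem. Noisy data are treated in Section~\ref{ssec:reg}.
Section~\ref{sec:ex} gives two examples, on which no proof depends, and
Section~\ref{sec:final} comments on the scope of the argument.

\section{The inertial Levenberg-Marquardt method} \label{sec:inLM}

Let $x_0 \in X$ be the initial guess, let $\rho>0$, and write
$B := B_\rho(x_0)$ for the closed ball.%
\footnote{The rule \eqref{eq:alpha} permits $\norm{w_k - x_0} = \rho$, so we
read the balls in \cite{LLRW24} as closed. Conditions (A1) and (A2) pass
from the open ball to its closure by continuity.}
We keep the hypotheses of \cite{LLRW24} and their labels.

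\begin{enumerate}[({A}1)]
\item $F$ is continuously Fr\'echet differentiable, and $\norm{F'(x)} \le C$
  on $B$ for some $C>0$.
\item For some $\eta \in [0,1)$ and all $x, x' \in B$,
  \[
  \norm{F(x') - F(x) - F'(x)(x'-x)} \ \le \ \eta \, \norm{F(x') - F(x)} .
  \]
\item Equation \eqref{eq:ip} has a solution $x^\star \in B_{\rho/2}(x_0)$.
\item For some $q \in (\eta,1)$, the multipliers satisfy
  $\la_k > \la_{\min} := qC^2/(1-q)$ for all $k$.
\item For some $\la_{\max} < \infty$, they satisfy $\la_k \le \la_{\max}$
  for all $k$.
\end{enumerate}
The remaining hypothesis (A6) of \cite{LLRW24}, that $(\alpha_k)$ is
non-increasing, is not needed.

\subsection{Description of method} \label{ssec:descr}

Fix $\alpha \in [0,1)$ and put $w_0 := x_0$. With $A_k := F'(w_k)$ and
$r_k := y - F(w_k)$, the inLM method for exact data
\cite[Algorithm~1]{LLRW24} is the recursion
\begin{subequations} \label{eq:inLM}
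\begin{align}
x_{k+1} &:= w_k + s_k ,
  & s_k &:= (A_k^* A_k + \la_k I)^{-1} A_k^* r_k , \label{eq:x} \\
w_{k+1} &:= x_{k+1} + \alpha_{k+1} (x_{k+1} - x_k) ,
  & \alpha_{k+1} &\in [0,\alpha] . \label{eq:w}
\end{align}
\end{subequations}
It stops at the first index $k_0$ with $r_{k_0} = 0$, if there is one, and
then $x_{k_0+1} = w_{k_0}$. The next assumption collects what Step~[2.3] of
that algorithm and \cite[Assumption~2.4]{LLRW24} require of the inertial
parameters.

\begin{assump} \label{ass:alpha}
A summable sequence $(\theta_k)_{k \ge 1}$ of nonnegative numbers is given.
For $k \ge 1$ we have $\alpha_k \in [0,\alpha]$ and
\begin{equation} \label{eq:alpha}
\alpha_k = \begin{cases}
\min \left\{ \dfrac{\theta_k}{\norm{x_k - x_{k-1}}^2} ,\
  \dfrac{\min\{\theta_k ,\, \rho - \norm{x_k - x_0}\}}{\norm{x_k - x_{k-1}}} ,\
  \alpha \right\} & \text{if } x_k \ne x_{k-1} , \\[2ex]
0 & \text{if } x_k = x_{k-1} .
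\end{cases}
\end{equation}
\end{assump}

\begin{lemma} \label{lem:basic}
Let $d_k := r_k - A_k s_k$.
\begin{enumerate}[a)]
\item Under Assumption~\ref{ass:alpha}, all $x_k$ and $w_k$ lie in $B$, and
  $\norm{w_k - x_k} \le \theta_k$ for $k \ge 1$.
\item If also (A1) and (A4) hold, then $s_k = \la_k^{-1} A_k^* d_k$ and
  $q \norm{r_k} \le \norm{d_k} \le \norm{r_k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) If $x_k = x_{k-1}$, then $w_k = x_k = x_{k-1}$, which lies in $B$ by
induction. Otherwise
$\norm{w_k - x_k} = \alpha_k \norm{x_k - x_{k-1}}
\le \min\{\theta_k ,\, \rho - \norm{x_k - x_0}\}$, which gives all three
claims.

b) The identity is a rearrangement of \eqref{eq:x}. It implies
$r_k = (I + \la_k^{-1} A_k A_k^*) \, d_k$. The operator in parentheses is
self-adjoint, with spectrum in $[1, 1 + C^2/\la_{\min}] = [1, 1/q]$.
\end{proof}

All differences of squares below are estimated by
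\begin{equation} \label{eq:sq}
\norm{a}^2 - \norm{b}^2 \ = \ 2 \ip{a-b}{a} - \norm{a-b}^2
\ \le \ 2 \ip{a-b}{a} .
\end{equation}

\begin{propo} \label{prop:gain}
Let (A1)--(A5) and Assumption~\ref{ass:alpha} hold, let $z \in B$ solve
\eqref{eq:ip}, and put $c := 2q(q-\eta)/\la_{\max}$. If the iteration
reaches $w_n$, then
\begin{equation} \label{eq:gain}
\norm{x_{k+1} - z} \le \norm{w_k - z} \quad (k<n)
\qquad \text{and} \qquad
c \sum_{k<n} \norm{r_k}^2 \ \le \ \rho^2 + 4\rho \sum_{k \ge 1} \theta_k .
\end{equation}
\end{propo}
\begin{proof}
Let $k<n$. Condition (A2) for the points $w_k$ and $z$ reads
\begin{equation} \label{eq:lin}
\norm{r_k - A_k (z - w_k)} \ \le \ \eta \norm{r_k} .
\end{equation}
By \eqref{eq:sq}, \eqref{eq:lin} and Lemma~\ref{lem:basic},
\begin{align*}
\norm{x_{k+1} - z}^2 - \norm{w_k - z}^2
 &\le 2 \ip{s_k}{x_{k+1} - z}
  = 2 \la_k^{-1} \ip{d_k}{r_k - A_k(z - w_k) - d_k} \\
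 &\le 2 \la_k^{-1} \norm{d_k} \, (\eta - q) \norm{r_k}
  \le - c \norm{r_k}^2 , \\
\norm{w_{k+1} - z}^2 - \norm{x_{k+1} - z}^2
 &\le 2 \ip{w_{k+1} - x_{k+1}}{w_{k+1} - z} \le 4 \rho \, \theta_{k+1} .
\end{align*}
The first estimate gives the first claim. For the second claim, add the two
estimates, sum over $k<n$, and use $\norm{w_0 - z} \le \rho$.
\end{proof}

\subsection{A strong convergence result} \label{ssec:conv}

The following lemma takes the place of the minimal residual argument.

\begin{lemma} \label{lem:shift}
Let $(w_k)$ be any sequence in $X$, and let $(\mu_k)$ be nonnegative and
summable. If
\begin{equation} \label{eq:pair}
\ip{w_{m+1} - w_m}{w_n - w_m} \ \le \ \mu_m + \mu_n
\qquad \text{for all } m, n \ge 0 ,
\end{equation}
then $\norm{w_n - w_m}^2 \le 8 \sum_{k \ge m} \mu_k$ for $n \ge m$. In
particular, $(w_k)$ converges strongly.
\end{lemma}
\begin{proof}
By \eqref{eq:sq}, and by \eqref{eq:pair} for the pairs $(m,n)$ and $(n,m)$,
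\begin{multline*}
\norm{w_n - w_m}^2 - \norm{w_{n+1} - w_{m+1}}^2 \\
\le \ 2 \ip{w_{m+1} - w_m}{w_n - w_m} + 2 \ip{w_{n+1} - w_n}{w_m - w_n}
\ \le \ 4 (\mu_m + \mu_n) .
\end{multline*}
Fix $n \ge m$ and sum this over the pairs $(m+i, n+i)$ with $0 \le i < j$:
\[
\norm{w_n - w_m}^2 \ \le \ \norm{w_{n+j} - w_{m+j}}^2
 + 8 \sum_{k \ge m} \mu_k .
\]
For the pair $(k,k+1)$, \eqref{eq:pair} says
$\norm{w_{k+1} - w_k}^2 \le \mu_k + \mu_{k+1}$, which tends to zero. As
$w_{n+j} - w_{m+j}$ is a sum of $n-m$ such increments, it tends to zero
when $j \to \infty$.
\end{proof}

\begin{theorem}[Convergence] \label{th:conv}
Let (A1)--(A5) and Assumption~\ref{ass:alpha} hold. Either the inLM method
stops at an index $k_0$, with $x_{k_0+1} = w_{k_0}$ and $F(w_{k_0}) = y$, or
$(x_k)$ and $(w_k)$ converge strongly to a common limit $\bar x \in B$ with
$F(\bar x) = y$.
\end{theorem}
\begin{proof}
The first alternative is the stopping rule, so let the sequences be
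infinite. By \eqref{eq:gain} with $z = x^\star$, the numbers
$\mu_k := 3 \la_{\min}^{-1} \norm{r_k}^2 + 2 \rho \, \theta_{k+1}$ are
summable. Condition (A2) gives
$\norm{A_m (w_n - w_m)} \le (1+\eta) \norm{r_m - r_n}
\le 2 (\norm{r_m} + \norm{r_n})$ for all $m$, $n$. Hence, by
Lemma~\ref{lem:basic},
\begin{align*}
\ip{w_{m+1} - w_m}{w_n - w_m}
 &= \la_m^{-1} \ip{d_m}{A_m (w_n - w_m)}
    + \ip{w_{m+1} - x_{m+1}}{w_n - w_m} \\
 &\le 2 \la_{\min}^{-1} \norm{r_m} \big( \norm{r_m} + \norm{r_n} \big)
    + 2 \rho \, \theta_{m+1} \ \le \ \mu_m + \mu_n .
\end{align*}
By Lemma~\ref{lem:shift}, $w_k \to \bar x$ for some $\bar x \in B$. Finally,
$\norm{w_k - x_k} \le \theta_k \to 0$ gives $x_k \to \bar x$, and
$r_k \to 0$ gives $F(\bar x) = y$.
\end{proof}

\begin{remark} \label{rem:cont}
The proof does not use $r_k \ne 0$, so it also applies when the recursion
\eqref{eq:inLM} is continued past a zero residual. Of the extrapolation it
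uses only that $w_k \in B$ and $\sum_k \norm{w_k - x_k} < \infty$.
\end{remark}

\subsection{Regularization properties} \label{ssec:reg}

For $\delta > 0$, fix $\tau > (1+\eta)/(q-\eta)$ and run \eqref{eq:inLM} with
$y^\delta$ in place of $y$, marking all quantities with a superscript
$\delta$. The run ends at the first index $k^*$ with
$\norm{r_{k^*}^\delta} \le \tau \delta$, and returns
$x_{k^*+1}^\delta := w_{k^*}^\delta$ \cite[Algorithm~2]{LLRW24}. As in
\cite{LLRW24}, all noisy runs are taken to satisfy
Assumption~\ref{ass:alpha}, with $(\theta_k)$, $(\la_k)$ and $\alpha$
independent of the data. Lemma~\ref{lem:basic}\,a) applies to them
unchanged, and so does b) for $k<k^*$.

\begin{propo} \label{prop:noisy}
Let (A1)--(A5) hold. Then $k^*$ is finite, and $k^* = O(\delta^{-2})$. For
every solution $z \in B$ of \eqref{eq:ip} and every $m < k^*$,
\begin{equation} \label{eq:tail}
\max \big\{ \norm{x_{k^*}^\delta - z} ,\, \norm{w_{k^*}^\delta - z} \big\}
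\ \le \ \norm{w_m^\delta - z} + \sum_{k>m} \theta_k .
\end{equation}
\end{propo}
\begin{proof}
Put $\eta' := \eta + (1+\eta)/\tau$, so that $\eta' < q$. For $k<k^*$ we have
$\delta < \norm{r_k^\delta}/\tau$, and (A2) yields
\[
\norm{r_k^\delta - A_k^\delta (z - w_k^\delta)}
\ \le \ \delta + \eta \big( \norm{r_k^\delta} + \delta \big)
\ \le \ \eta' \norm{r_k^\delta} .
\]
This is \eqref{eq:lin} with $\eta'$ in place of $\eta$. The proof of
Proposition~\ref{prop:gain} therefore gives \eqref{eq:gain} for the noisy
run and every finite $n \le k^*$, with $c' := 2q(q-\eta')/\la_{\max}$ in
place of $c$. The second inequality there shows
$c' \tau^2 \delta^2 k^* \le \rho^2 + 4\rho \sum_k \theta_k$. The first,
applied alternately with $\norm{w_k^\delta - x_k^\delta} \le \theta_k$,
gives \eqref{eq:tail}.
\end{proof}

Now let $0 < \delta_j \to 0$ and $\norm{y^{\delta_j} - y} \le \delta_j$.
Write $x_k^j$, $w_k^j$, $\alpha_k^j$ for the quantities of the $j$-th run,
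and $k_j$ for its stopping index. Let $x_k$, $w_k$ be the iterates for exact
data, with $\alpha_k$ given by \eqref{eq:alpha} and continued past any zero
residual.

\begin{theorem}[Stability] \label{th:stab}
Let (A1) hold and let $n \ge 0$.
\begin{enumerate}[a)]
\item If $k_j \ge n$ for all large $j$, then $w_k^j \to w_k$ for $k \le n$,
  $x_k^j \to x_k$ for $k \le n+1$, and $\alpha_1, \dots, \alpha_n \ge 0$.
\item If $r_k \ne 0$ for all $k<n$, then $k_j \ge n$ for all large $j$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove both parts by induction. Suppose that $k_j \ge k$ for large $j$,
that $x_k^j \to x_k$ and that $w_k^j \to w_k$. This is true for $k=0$.

If $k_j = k$ for infinitely many $j$, then passing to the limit in the
stopping rule gives $r_k = 0$. This is the inductive step for b). In that
case $s_k = 0$, in agreement with the zero step of the runs that stop at
$k$. For the other runs we use that, by (A1), the step in \eqref{eq:x}
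depends continuously on the base point and the data. Hence
$x_{k+1}^j \to x_{k+1}$.

Suppose further that $k_j \ge k+1$ for large $j$. Since $B$ is closed,
$x_{k+1} \in B$, and so $\alpha_{k+1} \ge 0$. If $x_{k+1} \ne x_k$, then
$\alpha_{k+1}^j \to \alpha_{k+1}$ by \eqref{eq:alpha}. If $x_{k+1} = x_k$,
then $\norm{w_{k+1}^j - x_{k+1}^j} \le \norm{x_{k+1}^j - x_k^j} \to 0$. In
both cases $w_{k+1}^j \to w_{k+1}$.
\end{proof}

\begin{theorem}[Semi-convergence] \label{th:semi}
Let (A1)--(A5) hold.
\begin{enumerate}[a)]
\item Suppose that the method for exact data does not stop or, more
  generally, that $k_j \to \infty$. Then $x_{k_j}^j$ and $w_{k_j}^j$ converge
  strongly to the solution $\bar x = \lim_k x_k \in B$ of \eqref{eq:ip}.
\item In every case, each subsequence of the outputs $(w_{k_j}^j)$ has a
  further subsequence converging strongly to a solution of \eqref{eq:ip}
  in $B$.
\end{enumerate}
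\end{theorem}
\begin{proof}
a) If no $r_k$ vanishes, then $k_j \to \infty$ by
Theorem~\ref{th:stab}\,b). If $k_j \to \infty$, the exact iterates satisfy
Assumption~\ref{ass:alpha} by Theorem~\ref{th:stab}\,a). They converge to a
solution $\bar x \in B$ by Theorem~\ref{th:conv} and Remark~\ref{rem:cont}.
For fixed $m$, \eqref{eq:tail} and Theorem~\ref{th:stab}\,a) give
\[
\limsup_{j \to \infty} \ \max \big\{ \norm{x_{k_j}^j - \bar x} ,\,
\norm{w_{k_j}^j - \bar x} \big\}
\ \le \ \norm{w_m - \bar x} + \sum_{k>m} \theta_k .
\]
The right-hand side tends to zero as $m \to \infty$.

b) Pass to a further subsequence along which either $k_j \to \infty$, so
that a) applies, or $k_j$ equals a constant $n$. In the latter case
$w_n^j \to w_n \in B$ by Theorem~\ref{th:stab}\,a), and the stopping rule
gives $F(w_n) = y$.
\end{proof}

\section{Two examples} \label{sec:ex}

Both examples are linear, with $y = 0$, $C = 1$, $\eta = 0$ and
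$\theta_k = k^{-2}$.

\subsection{Finite termination}

In \cite[Theorem~2.15]{LLRW24} the convergence of $x_{k_j}^j$ to a solution
is asserted even when the method for exact data stops. This case has to be
stated differently, as in Theorem~\ref{th:semi}. Take $F(x) = x$ on $\R$,
with $y^\delta = 0$, $x_0 = 1$, $\rho = 3$, $q = \frac14$, $\tau = 5$ and
$\la_k = \alpha = \frac12$. For every $\delta < \frac15$ we get
$x_1^\delta = \frac13$, $\alpha_1^\delta = \frac12$ and $w_1^\delta = 0$. Thus
$k^* = 1$. The output $w_{k^*}^\delta$ is the solution, whereas
$x_{k^*}^\delta = \frac13$ does not approach it.

\subsection{The sign of the inertial parameters}

The requirement $\alpha_k \ge 0$ is part of the hypotheses of
\cite[Theorem~2.9]{LLRW24} and of Theorem~\ref{th:conv}. It follows from
\eqref{eq:alpha} if $2\norm{x_0 - x^\star} + \sum_k \theta_k \le \rho$
(compare \cite[Assumption~3.2]{GLT26}). Indeed, if
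$\alpha_1, \dots, \alpha_k \ge 0$, the first estimate in the proof of
Proposition~\ref{prop:gain} gives
$\norm{x_{k+1} - x^\star} \le \norm{x_0 - x^\star} + \sum_i \theta_i$. Then
$x_{k+1} \in B$, and $\alpha_{k+1} \ge 0$.

It does not follow from (A1)--(A5) and \eqref{eq:alpha} alone. On $\R^2$
take $F = \diag(1,\sigma)$ with small $\sigma>0$, and let $\alpha = 1-\sigma$,
$x_0 = h(1,2)$ and $\rho = 8.4\,h$, where $h = 10^{-2}$. Let
$\la_0 = \sigma^3$, $\la_1 = \la_3 = \sigma^{-1}$, and $\la_k = \sigma$
otherwise. Then (A1)--(A5) hold for small enough $q$, and
\[
x_{k+1} \ = \ \diag \Big( \frac{\la_k}{\la_k + 1} ,\,
\frac{\la_k}{\la_k + \sigma^2} \Big) \, w_k .
\]
As $\sigma \to 0$, this matrix tends to $0$ for $k=0$, to $I$ for $k = 1,3$,
and to $\diag(0,1)$ for $k = 2,4$. With $a := 0.4/\sqrt5$, the iterates have
the following limits.
\[
\begin{array}{c|ccccc}
k        & 1       & 2       & 3      & 4           & 5 \\ \hline
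x_k/h    & (0,0)   & (-1,-2) & (0,-4) & (1,-6)      & (0,-6-2a) \\
\alpha_k & 1       & 1       & 1      & a           & \\
w_k/h    & (-1,-2) & (-2,-4) & (1,-6) & (1+a,-6-2a) &
\end{array}
\]
Since $1 + (8+2a)^2 > 70.8 > 8.4^2$, we have $x_5 \notin B$ for small
$\sigma$, and \eqref{eq:alpha} returns a negative value for $\alpha_5$.

\section{Final remarks and conclusions} \label{sec:final}

Strong convergence of the inLM method follows from two facts: the residuals
are square summable, and any two iterates satisfy \eqref{eq:pair}. This
yields \cite[Theorem~2.9]{LLRW24} without hypothesis (A6).

To verify \eqref{eq:pair} we used only that the iterates stay in $B$ and
that, up to a summable error, each step has the form $F'(w_k)^* u_k$ with
$\norm{u_k}$ bounded by a fixed multiple of $\norm{r_k}$.
Lemma~\ref{lem:shift} can therefore replace the minimal residual argument
for any iteration of this form with square summable residuals, including
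the Landweber iteration of \cite{HNS95} and the accelerated method of
\cite{GLT26}.

\end{document}
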